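# How Rarely Can Two-Factor Models Be Tested? Tight Bounds for Finding Pure Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Washdown searches for a pure measurement model by fitting candidate models, and prefers those with one factor. We determine how many fits such a search needs in the worst case. We consider linear models with $n$ observed variables, at least three pure indicators per latent, and a faithful population covariance matrix with no zero entries.

If a fit reveals only whether the candidate's tetrad constraints all hold, the optimal randomized trade-off for listing the pure indicators is, to leading order, the minimum triangle density curve of extremal graph theory. One-factor tests alone require about $n^3/6$ fits, and their number stays cubic until about $n^2/4$ multi-factor tests are allowed. If a fit reveals the number of violated tetrads, then $\Theta(n)$ fits are necessary and sufficient for randomized procedures with unlimited computation.

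## 1 The cost of purification, revisited

In *The New Washdown Algorithm*, Silva (n.d.) clusters observed variables through repeated calls to a function $MMScore$, which measures the misfit of a candidate model. The algorithm is designed so that nearly all candidates have one factor, and the report closes by suggesting that the score could simply count violated tetrads. This paper asks how few calls are possible, and how few of them need more than one factor. Section 2 gives the assumptions and proofs, and Section 3 discusses implementation.

The answer depends on what a call returns. A *score* is the number of violated tetrads. A *test* says only whether this number is zero, as an idealized accept/reject decision would. Under the assumptions listed in the abstract, we prove the following worst-case bounds for procedures with vanishing error probability:

- **Tests, listing all pure indicators (Theorem 1).** With $(\tau+o(1))\binom n2$ multi-factor tests, the optimal number of one-factor tests is $(g(1-\tau)+o(1))\binom n3$. Here $g(\rho)$ is the least triangle density of a graph with edge density $\rho$. Table 1 gives some values. The lower bound allows candidates of any size, while the algorithm fits four variables at a time.
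- **Tests, finding one pure submodel with three indicators per latent (Theorem 2).** This easier task saves at most a factor of 2 in multi-factor tests and 4 in one-factor tests. Even without impurities, it can take $\Omega(n^2)$ tests of the first kind or $\Omega(n^3)$ of the second.
- **Scores (Theorem 3).** Both tasks take $\Theta(n)$ calls if computation is free. One-factor candidates alone achieve $O(n\log n)$ calls in polynomial time. Washdown can need $\Omega(n^3)$ calls.

The preference for one-factor models therefore costs at most a logarithmic factor with scores, and a factor of order $n$ with tests.

| multi-factor tests | $0$ | $n^2/8$ | $n^2/6$ | $n^2/4$ |
|---|---|---|---|---|
| one-factor tests | $n^3/6$ | $n^3/16$ | $n^3/27$ | $o(n^3)$ |

Table 1: Leading terms of the optimal trade-off for listing all pure indicators.

Tests are the usual interface in this area. BuildPureClusters (Silva et al., 2006) checks individual tetrads, and each check is a two-factor test. FindOneFactorClusters (Kummerfeld and Ramsey, 2016) finds pure triples with up to order $n^4$ one-factor tests. Bing, Bunea and Wegkamp (2023) look for pairs of proportional covariance rows, which we call twins. Lower bounds are known for the number of conditional independence tests in causal discovery (Franquesa Monés, Zhang and Uhler, 2026), but we know of none for measurement model fits.

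The closest results to Theorem 3 learn a matching from edge counts (Grebinski and Kucherov, 2000) and a partition from rank queries (Chakrabarty and Liao, 2024), both with $O(n)$ queries. Those answers depend only on the hidden matching or partition. A score also depends on the unknown impurities and latent structure.

## 2 Correctness of the bounds

Let $\mathbf O$ be a set of $n\ge5$ observed variables with covariances $\sigma_{xy}$. For distinct $a,b,c,d$, the *tetrad* $ab|cd$ is the equation
$$\sigma_{ac}\sigma_{bd}-\sigma_{ad}\sigma_{bc}=0.$$
Its *sides* are $\{a,b\}$ and $\{c,d\}$. A foursome has three tetrads, any two of which imply the third. It *fits* if all three hold.

A *candidate* is a list of disjoint nonempty clusters of observed variables, with one latent per cluster and freely correlated latents. It entails a tetrad on its variables exactly when one side lies inside a cluster. Indeed, the tetrad difference is a product of loadings and a $2\times2$ minor of the latent covariance matrix, and such a minor vanishes identically only if it repeats a row or a column.

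The $MMScore$ of a candidate is the number of entailed tetrads that fail. A test *accepts* if this number is zero. It is *one-factor* if there is one cluster and *multi-factor* otherwise. The two-factor candidate $(\{a,b\},\{c,d\})$ tests the single tetrad $ab|cd$.

An indicator is *pure* if it has one latent parent and touches no other edge, counting correlated errors as edges. We call the true model *admissible* if:

- it is an acyclic linear model in which every variable has its own error term, every observed variable has a latent parent, and no latent has an observed parent;
- errors of observed variables may be correlated with each other, but not with latents;
- every latent has at least three pure indicators;
- a tetrad holds only if it holds for all parameter values (faithfulness);
- every $\sigma_{xy}$ is nonzero.

The *listing task* is to return all pure indicators, grouped by latent. The *submodel task* is to return, for each latent, three indicators having it as their only latent parent, so that the triples together form a pure submodel. A solution to the first task gives a solution to the second.

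A procedure sees the covariances only through tests or scores. It may be adaptive and randomized. It has *budget* $(t,s)$ if it never makes more than $t$ multi-factor tests and $s$ one-factor tests. In the lower bounds, each graph is given generic parameter values, which ensures the last two assumptions. Logarithms written $\log$ have base 2.

Call $x,y$ *twins* if $\sigma_{xv}/\sigma_{yv}$ is the same for all $v\ne x,y$. Following Kummerfeld and Ramsey (2016), call a triple *pure* if every foursome containing it fits. The first lemma is essentially known, and is proved here for completeness.

**Lemma 1** *Suppose all covariances are nonzero. Exchanging two twins preserves the set of failing tetrads. A triple is pure if and only if its members are pairwise twins. In an admissible model, this happens if and only if they are pure indicators of one latent.*

**Proof of Lemma 1:**

Let $x,y$ be twins. Exchanging them multiplies a tetrad difference containing just one of them by a nonzero constant. It fixes $xy|ab$, and it leaves the difference of $xa|yb$ unchanged because $\sigma_{xb}\sigma_{ya}=\sigma_{yb}\sigma_{xa}$.

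The tetrads $ab|cv$ hold for all $v$ exactly when $a,b$ are twins. This gives the second claim.

A pure indicator $a$ of $L$ has $\sigma_{av}=\lambda_a\,\mathrm{cov}(L,v)$ for $v\ne a$, so the pure indicators of $L$ are twins. Conversely, let $T$ be a pure triple. By faithfulness, each tetrad with a side in $T$ holds for all parameter values.

Suppose distinct $a,b\in T$ have latent parents $L\ne L'$, respectively. Set to zero their other loadings and all edges between observed variables. Take pure indicators $c$ of $L$ and $d$ of $L'$ outside $\{a,b\}$. The difference of $ab|cd$ is
$$\lambda_a\lambda_b\lambda_c\lambda_d\big(\mathrm{var}(L)\,\mathrm{var}(L')-\mathrm{cov}(L,L')^2\big),$$
which is not identically zero. So all members of $T$ have the same single latent parent $L$.

Now suppose an edge joins $a\in T$ to an observed variable $x$. Take $b\in T-\{a,x\}$ and a pure indicator $y\neq b$ of $L$. Set to zero the loadings of $a$ and $x$ and all other edges between observed variables. Then $\sigma_{ay}=0$, while $\sigma_{ax}\sigma_{by}$ is not identically zero. This contradicts $ab|xy$. $\square$

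It therefore suffices to list the pure triples. The next lemma bounds the number of accepted tests that are needed. It uses the familiar fact that tetrads are binomial equations, and so become linear in logarithms.

**Lemma 2** *Suppose all covariances are nonzero. Given a list of triples of which $N$ are not pure, the pure ones can be identified deterministically with at most $N+n^2$ one-factor tests of foursomes. All twin pairs can be identified deterministically with at most $\binom n2+n^2$ two-factor tests.*

**Proof of Lemma 2:**

Write $\sigma_{xy}=(-1)^{e_{xy}}\exp(l_{xy})$. A tetrad is the conjunction of a homogeneous linear equation in $l$ over $\mathbb R$ and one in $e$ over $\mathbb F_2$. Maintain the two solution spaces of all tetrads accepted so far. Their dimensions initially sum to $n(n-1)$.

For each listed triple, go through the foursomes containing it. Skip a foursome if its equations hold throughout both spaces, and test it otherwise. A rejection ends the work on that triple, so there are at most $N$ rejections. An acceptance lowers the sum of the dimensions, so there are fewer than $n^2$ acceptances.

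For twins, treat each pair in the same way, using the tetrads that have it as a side. $\square$

Table 2 describes a procedure that shortens the list before applying Lemma 2. The idea is to rule out the non-edges of a graph $H$, so that only its triangles remain. The difficulty is that a two-factor test rules out a pair only when it rejects. The procedure therefore divides the variables into blocks of two kinds. In a *scattered* block we know tests that rarely accept. In a *flat* block, one-factor tests can do the work instead.

Fix $u\in\mathbf O$ and put $U=\mathbf O-\{u\}$. For $z\in U$, the *$z$-color* of $x\in U-\{z\}$ is
$$c_z(x)=\sigma_{xz}/\sigma_{xu}.$$
The variable $z$ gets a $z$-color of its own. Comparing two $z$-colors takes at most one two-factor test, of $xy|zu$. Variables $x,y\in U$ are twins exactly when $c_z(x)=c_z(y)$ for all $z\in U-\{x,y\}$.

Let $q_z(C)$ be the probability that two independent uniform elements of $C$ have different $z$-colors. Fix $0<\varepsilon\le1/100$ and put $R=\lceil8\varepsilon^{-2}\ln n\rceil$. In the analysis of this procedure, $n$ is large in terms of $\varepsilon$, and implied constants may depend on $\varepsilon$.

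```
function ListPureTriples
inputs   a graph H on O, a tolerance ε
output   all pure triples

1. Z ← {u}; U is the only open block
   while there is an open block C
     close C
     for each z in U, estimate q_z(C) from R independent random pairs
     if all estimates are at most 3ε/2, declare C a flat block
     else
       choose z with a larger estimate, and add z to Z
       find the z-color classes in C of R random elements of C
       open each of these classes that has more than εn elements
       declare the rest of C a block scattered by z
   separate all pairs outside Z that lie in different final blocks

2. for each scattered block C, with its variable z
     for each non-edge {x,y} of H inside C − Z
       test xy|zu, and separate {x,y} if it is rejected

3. for each flat block C, repeat R times
     draw a, b independently and uniformly from C
     test every foursome {a,b,x,z} with x in C and z in U
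     separate {x,y} ⊆ C if, for some z,
       {a,b,x,z} is rejected and {a,b,y,z} is accepted

4. apply Lemma 2 to the triples that contain no separated pair
```

Table 2: Stages 1 and 2 use two-factor tests. Stages 3 and 4 use one-factor tests.

**Lemma 3** *With probability at least $1-1/(2n)$, Stage 1 makes $O(n\log n)$ tests and ends with $|Z|=O(1)$, with $q_z(C)\le2\varepsilon$ for every flat block $C$ and every $z\in U$, and with no $z$-color occurring more than $\varepsilon n$ times in a block scattered by $z$.*

**Proof of Lemma 3:**

Call an iteration *accurate* if every estimate is within $\varepsilon/2$ of its true value and, when the block is split, the sample meets every $z$-color class larger than $\varepsilon n$. By Hoeffding's inequality, the conditional probability of an inaccurate iteration is at most
$$2n\,e^{-R\varepsilon^2/2}+\varepsilon^{-1}(1-\varepsilon)^R=O(n^{-3}).$$

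An accurate iteration splits $C$ only if $q_z(C)>\varepsilon$. Each color class $C'$ then satisfies $(|C'|/|C|)^2\le1-q_z(C)<1-\varepsilon$. So, while all iterations are accurate, the open blocks of generation $j$ are disjoint and have sizes between $\varepsilon n$ and $(1-\varepsilon)^{j/2}n$. Their total number is at most a constant $K=K(\varepsilon)$.

A union bound over the first $K$ iterations shows that all are accurate with probability $1-O(n^{-3})$. Each makes at most $2nR$ tests and adds at most one variable to $Z$. The remaining claims follow from accuracy. $\square$

The next lemma treats flat blocks. Its use of random reference variables follows the idea of self-correction (Blum, Luby and Rubinfeld, 1993).

**Lemma 4** *Suppose the conclusions of Lemma 3 hold. With probability at least $1-n^{-2}$, Stage 3 separates all but at most $22\varepsilon|C|^2$ of the non-twin pairs in every flat block $C$.*

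**Proof of Lemma 4:**

For $z\in U$, the largest $z$-color class contains a fraction at least $1-q_z(C)\ge1-2\varepsilon$ of $C$. Let $m_z$ be its color and $E_z$ its complement in $C$. Since $|C|>\varepsilon n$, this class is not $\{z\}$. Thus $m_z$ is a nonzero number, and $z\in E_z$ whenever $z\in C$.

Call $x\in C$ *good* if $x\in E_b$ for at most $|C|/10$ elements $b\in C$. Since $\sum_{b\in C}|E_b|\le2\varepsilon|C|^2$, at most $20\varepsilon|C|$ elements are not good.

Let $x,y$ be good, and suppose $x\in E_z$ and $y\notin E_z$ for some $z\in U-\{x,y\}$. With probability at least $1-8\varepsilon-4/10>1/2$, the random pair $a,b$ satisfies
$$a,b\notin E_z,\qquad a\notin E_b,\qquad b\notin E_a,\qquad x,y\notin E_a\cup E_b.$$
These conditions force $a,b,x,y,z$ to be distinct. For $v\in\{x,y\}$ they also give
$$\sigma_{ab}\sigma_{vz}-\sigma_{az}\sigma_{vb}=m_b\,\sigma_{au}\sigma_{vu}\,\big(c_z(v)-m_z\big),$$
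and the same identity with $a$ and $b$ exchanged. Hence $\{a,b,y,z\}$ fits and $\{a,b,x,z\}$ does not. After $R$ repetitions, all such pairs $x,y$ in all flat blocks are separated, except with probability at most $n^22^{-R}\le n^{-2}$.

If two good variables are not twins, one of them, say $x$, lies in $E_z$ for some $z\ne x$. Fix one such $z(x)$ for each such $x$. Then $x$ is separated from every good variable outside $E_{z(x)}$. This leaves at most $2\varepsilon|C|^2$ unseparated non-twin pairs of good variables. At most $20\varepsilon|C|^2$ further pairs contain a variable that is not good. $\square$

The last lemma is needed only for scores. It is a weighted form of the random coin-weighing argument of Erdős and Rényi (1963), in the style of Choi and Kim (2010).

**Lemma 5** *Let $\mu$ be a known nonnegative function on the integer vectors in $[-n^3,n^3]^n$, with sum at most 1. An unknown vector $\delta$ with $\mu(\delta)>0$ can be found, with probability at least $1-2n^{-2}$, from at most*
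$$\frac{4\log(1/\mu(\delta))}{\log n}+O(\sqrt n\log n)$$
*sums of the form $\sum_{x\in S}\delta(x)$.*

**Proof of Lemma 5:**

Put $M_0=\lceil(5\lceil\sqrt n\rceil+2)\log n\rceil$. For $\mu(y)>0$, put $M(y)=M_0+\lceil4\log(1/\mu(y))/\log n\rceil$. Ask for sums over independent uniform subsets. Stop as soon as some $y$ has agreed with the first $M(y)$ answers, and return it. This happens by time $M(\delta)$.

Erdős (1945) proved that a uniform subset of $r$ nonzero reals has any prescribed sum with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le\min(1/2,r^{-1/2})$.

If $y$ differs from $\delta$ in at least $\sqrt n$ coordinates, it is therefore returned with probability at most $n^{-M(y)/4}\le\mu(y)n^{-2}$. There are at most $(n(2n^3+1))^{\lceil\sqrt n\rceil}\le n^{5\lceil\sqrt n\rceil}$ other vectors $y\ne\delta$, and each is returned with probability at most $2^{-M_0}$. Each group contributes at most $n^{-2}$ to the error. $\square$

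Let $h(n,t)$ be the least number of triangles in a graph with $n$ vertices and at most $t$ non-edges. If $t/\binom n2\to\tau\in[0,1]$, then $h(n,t)/\binom n3$ tends to a limit $g(1-\tau)$. We have $g(1)=1$, and $g(\rho)=0$ exactly when $\rho\le1/2$. Razborov (2008) proved that, for $1/2<\rho<1$, the limit is attained by complete multipartite graphs whose parts are equal, except for at most one smaller part. In particular, $g(1-1/r)=(r-1)(r-2)/r^2$ for integers $r\ge2$. We can now state the main result.

**Theorem 1**

*(a) Every procedure with budget $(t,s)$ fails the listing task, on some admissible model, with probability at least $\big(h(n-1,t)-s-1\big)/\binom{n-1}3$.*

*(b) Let $H$ attain $h(n,t)$. On every covariance matrix without zeros, `ListPureTriples` returns exactly the pure triples. For fixed $\varepsilon$ and large $n$, with probability at least $1-1/n$, it makes at most $t+O(n\log n)$ two-factor tests and $h(n,t)+24\varepsilon n^3$ one-factor tests.*

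*(c) Fix $\tau\in[0,1]$ and $\gamma\ge0$. The listing task can be solved on all admissible models, with error probability $o(1)$ and budget $\big((\tau+o(1))\binom n2,\ (\gamma+o(1))\binom n3\big)$, if and only if $\gamma\ge g(1-\tau)$.*

**Proof of Theorem 1:**

(a) Fix $z\in\mathbf O$, put $V=\mathbf O-\{z\}$, and choose a triple $P\subset V$ uniformly. All variables are children of one latent of unit variance. The error of $z$ has covariance $\omega_x$ with the error of each $x\in V-P$, and there are no other edges. The pure indicators are exactly $P$.

Tetrads without $z$ hold. Putting $\omega_x=0$ on $P$, the difference of $ab|cz$ is $\lambda_c(\lambda_a\omega_b-\lambda_b\omega_a)$. So $ab|cz$ holds exactly when $a,b\in P$.

Fix the procedure's random choices. Run it with fictitious answers, rejecting exactly the candidates that entail a tetrad containing $z$. For each rejection choose one such tetrad $ab|cz$. Mark the pair $\{a,b\}$ if the test was multi-factor, and the triple $\{a,b,c\}$ if it was one-factor.

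If $P$ is unmarked and contains no marked pair, every fictitious answer is true. For a one-factor rejection, this is because $\{a,b,c,z\}$ fits only if $\{a,b,c\}=P$. The graph of unmarked pairs of $V$ has at least $h(n-1,t)$ triangles, and at most $s$ of them are marked. All the others, taken as $P$, produce the same output, which is correct for at most one. Averaging over the random choices proves (a).

(b) Stages 1 and 2 separate $x,y$ only if their $z$-colors differ for some $z\ne x,y$. Stage 3 does not separate twins, by Lemma 1. Thus every pure triple reaches Stage 4, and the output is correct.

Suppose the conclusions of Lemmas 3 and 4 hold. Stage 2 makes at most $t$ tests, which gives the two-factor bound. Stage 3 makes at most $Rn^2$ tests.

Call an unseparated pair *stray* unless it is an edge of $H$ inside a scattered block or a twin pair inside a flat block. There are $O(n)$ pairs meeting $Z$. Every other stray pair lies inside a block. In scattered blocks, such pairs share a color, so there are at most $\varepsilon n^2$ of them. In flat blocks there are at most $22\varepsilon n^2$.

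A triple with no separated or stray pair lies in one block, and is either pure or a triangle of $H$. So at most $h(n,t)+23\varepsilon n^3+O(n^2)$ triples that are not pure reach Stage 4. Lemma 2 gives the one-factor bound.

(c) By (a), the error probability is at least $g(1-\tau)-\gamma-o(1)$. For the converse, use (b) with $\varepsilon$ tending to zero sufficiently slowly, and stop any run that would exceed its budget. $\square$

In the model used for (a), discarding $z$ already leaves a pure submodel. The next theorem shows that settling for a submodel helps only by constant factors in the worst case.

**Theorem 2** *Consider any procedure with budget $(t,s)$ for the submodel task.*

*(a) Let $k\ge2$ and $m=n-3(k-1)\ge4$. On some admissible model with $k$ latents and no edges between observed variables, it fails with probability at least $\big(h(m,2t)-4s-1\big)/\binom m3$. Hence, for $\tau\le1/2$, vanishing error with the budget of Theorem 1(c) requires $\gamma\ge g(1-2\tau)/4$.*

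*(b) Let $n=3k$. On some admissible model with $k$ latents and only pure indicators, it succeeds with probability at most $\big(121(4s+2nt+n^2)/n^3\big)^{k}$.*

**Proof of Theorem 2:**

In both parts the latent graph is complete, so the latent covariance matrix is free. Each latent has exactly three pure indicators, which we call its *true cluster*.

For (a), fix the true clusters of $L_2,\dots,L_k$, and let $V$ be the other $m$ variables. The true cluster $P$ of $L_1$ is a uniform triple in $V$. Each variable in $V-P$ has parents $L_1$ and $L_2$. For (b), the true clusters form a uniform partition of $\mathbf O$ into triples. In both cases, the true clusters are the only correct output.

In these models, a tetrad holds exactly when one side lies in a true cluster. If neither side does, keep one latent parent for each of the four variables, with distinct parents within each side, and set their other loadings to zero. What remains is a nonzero minor of the latent covariance matrix.

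It follows that a foursome fits exactly when it contains a true cluster. Indeed, sides from two different tetrads of a foursome share exactly one variable. If both lie in true clusters, their union is a true cluster.

Call a tetrad *explained* if one side lies in a true cluster that is already known.

(a) Regard the $k-1$ fixed clusters as known, and fix the random choices. Run the procedure with fictitious answers, accepting exactly when all entailed tetrads are explained. For each rejection choose an unexplained entailed tetrad. Mark its two sides if the test was multi-factor, and the four triples of its foursome if it was one-factor.

If $P$ is unmarked and contains no marked pair, the two facts above show that all answers are true. There are at least $h(m,2t)-4s$ such triples $P$, and the output is correct for at most one. Average over the random choices.

(b) We simulate the procedure using only guesses of the form "is this triple a true cluster?". Initially no cluster is known, and we never guess a known one.

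Accept a test if all its tetrads are explained. Otherwise choose an unexplained tetrad. For a one-factor test, guess the four triples of its foursome. For a multi-factor test, guess the at most $2n$ triples containing one of its sides. If all guesses are wrong, rejection is the true answer. Otherwise a new cluster is known, and we restart this test. At the end, guess any of the $k$ output triples that are not yet known.

There are at most $k$ restarts, so the number of guesses is at most $q=4s+2nt+n^2$. A successful run has exactly $k$ correct guesses. Once the random choices are fixed, their positions determine the run and hence the partition. So at most $\binom qk$ of the $n!/(6^kk!)$ partitions lead to success. The success probability is at most
$$\frac{(6q)^k}{n!}\le\Big(\frac{6e^3q}{n^3}\Big)^k,$$
and $6e^3<121$. $\square$

Finally, we consider procedures that see the value of $MMScore$.

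**Theorem 3**

*(a) On the models of Theorem 2(b), solving the submodel task with probability at least $1/2$ requires $(1/6-o(1))n$ scores.*

*(b) On every covariance matrix without zeros, all pure triples can be found with error probability $O(1/n)$ from $O(n)$ scores, given unlimited computation.*

*(c) The same can be done in polynomial time from $O(n\log n)$ scores of one-factor candidates.*

**Proof of Theorem 3:**

(a) A score takes at most $n^4$ values, and there are $n!/(6^kk!)=n^{(2/3-o(1))n}$ partitions. With $q$ scores and fixed random choices, a procedure has at most $n^{4q}$ outputs. This must be at least half the number of partitions.

(b) Let $d(x,y)$ be the number of failing tetrads with side $\{x,y\}$, and put $d(x,x)=0$. Rows $x$ and $y$ of $d$ are equal exactly when $x,y$ are twins. One direction is Lemma 1. For the other, equal rows give $d(x,y)=d(y,y)=0$.

Let $D(A)=\sum_{\{x,y\}\subseteq A}d(x,y)$. This is the sum of two scores. The first has $A$ as one cluster and every other variable as a cluster of its own, and counts failing tetrads with at least one side in $A$. The second is the one-factor score of $A$, and counts those with both sides in $A$. Eight scores therefore give
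$$B(S,A):=\sum_{x\in S}\sum_{y\in A}d(x,y)=D(S\cup A)+D(S\cap A)-D(S-A)-D(A-S).$$

Start with the partition $\Pi=\{\mathbf O\}$. In each of $\lceil3\log n\rceil$ rounds, draw a uniform subset $A$ and refine $\Pi$ by the values $\eta(x)=\sum_{y\in A}d(x,y)$. Twins stay together, and any other pair is split with probability at least $1/2$ per round. The final parts are the twin classes, except with probability at most $1/n$.

To carry out a round, choose a permutation $\pi$ whose cycles are the parts of $\Pi$, and put $\delta(x)=\eta(x)-\eta(\pi(x))$. This vector has entries in $[-n^3,n^3]$ and determines the refined partition $\Pi'$. Its sum over $S$ is $B(S,A)-B(\pi(S),A)$, which costs 16 scores.

We can describe $\delta$ by giving $r=|\Pi'|-|\Pi|$, for which there are $n$ choices, and then splitting off $r$ new parts one at a time. Each split specifies:

- a part of $\Pi$ and a size $j$, with at most $n^2$ choices;
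- a $j$-subset of the $c$ elements still left in that part, with $\binom cj$ choices;
- the difference between $\eta$ on this subset and on the final remainder of the part, with $2n^3+1$ choices.

Let $\mu(y)$ be the probability that uniform choices at every step describe the vector $y$. Put $\Phi(\Pi)=\sum_{C\in\Pi}\log(|C|!)$. The binomial coefficients telescope, so
$$\log(1/\mu(\delta))\le\Phi(\Pi)-\Phi(\Pi')+(6r+1)\log n.$$
Over all rounds, the values of $r$ sum to less than $n$, and $\Phi$ decreases by at most $n\log n$. Applying Lemma 5 in each round therefore takes $O(n)+O(\sqrt n\log^2n)=O(n)$ sums in total. The additional error probability is $O(n^{-2}\log n)$. A run that would exceed this budget has already erred, and can be stopped.

(c) Let $w(Q)$ be the number of failing tetrads of a foursome $Q$. For disjoint sets $A_0,\dots,A_3$, let $W(A_0,\dots,A_3)$ be the sum of $w$ over foursomes with one element in each set. By inclusion–exclusion, $W$ is a signed sum of at most 15 one-factor scores.

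Write $x\equiv y$ if exchanging $x$ and $y$ preserves $w$. This is an equivalence relation, and every permutation of one of its classes preserves $w$. By Lemma 1, each pure triple lies in a class, and then every triple of that class is pure. A triple $\{a,b,c\}$ is pure exactly when $W(\{a\},\{b\},\{c\},\mathbf O-\{a,b,c\})=0$. So it suffices to find the classes and check one triple in each.

In each round, assign every variable independently and uniformly to one of $A_0,\dots,A_3$. Compute $W(\{x\},A_1,A_2,A_3)$ for all $x\in A_0$, and separate variables with different values. Equivalent variables are never separated.

If $x\not\equiv y$, there are $a_1,a_2,a_3\notin\{x,y\}$ with $w(\{x,a_1,a_2,a_3\})\ne w(\{y,a_1,a_2,a_3\})$. With probability $2^{-7}$, we have $x,y\in A_0$ and $a_i\in A_0\cup A_i$ for each $i$. Condition on this event and on the positions of all other variables. The difference between the values of $x$ and $y$ is a multilinear polynomial in the three fair bits $[a_i\in A_i]$. Its cubic coefficient is nonzero, so it is nonzero with probability at least $1/8$.

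Each round thus separates $x,y$ with probability at least $2^{-10}$. After $\lceil2^{12}\ln n\rceil$ rounds, all classes are found, except with probability at most $n^{-2}$. $\square$

## 3 Implementation issues

Lemma 2 alone gives deterministic polynomial-time procedures that need only Gaussian elimination between tests. They solve the listing task with at most $\binom n3+n^2$ one-factor tests, or with at most $3n^2/2$ two-factor tests. By Theorem 1(a), the first count has the optimal leading constant and the second has the optimal order. `ListPureTriples` also runs in polynomial time, and one of Razborov's multipartite graphs can serve as $H$ without changing the leading terms. The search over vectors in Lemma 5 can take exponential time, so Theorem 3(c) is the efficient version for scores.

For comparison, consider Washdown on the models of Theorem 2(b). No five variables fit one factor there. A pass of its main loop on $m$ variables therefore deletes all but at most four, and scoring each possible deletion takes order $m^2$ calls. The pass adds at most one cluster, and it either ends the algorithm or hands on at least $m-4$ variables. A run that finds all $n/3$ latents thus makes $\Omega(n^3)$ calls.

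## 4 Discussion

All results concern population tetrad constraints. The lower bounds do not cover procedures that use numerical $\chi^2$ values, fitted parameters or inequality constraints, and they are not bounds on sample size. The upper bounds use nonzero covariances in an essential way, so they do not cover uncorrelated latents.

Two gaps remain. For the submodel task, the number of multi-factor tests at which the one-factor cost becomes $o(n^3)$ lies between $n^2/8$ and $n^2/4$, and we have not determined the constant. For scores of one-factor candidates alone, the optimal number of calls lies between order $n$ and order $n\log n$.

## References

Bing, X., Bunea, F. and Wegkamp, M. (2023) "Detecting approximate replicate components of a high-dimensional random vector with latent structure". *Bernoulli* 29. arXiv:2010.02288.

Blum, M., Luby, M. and Rubinfeld, R. (1993) "Self-testing/correcting with applications to numerical problems". *Journal of Computer and System Sciences* 47, 549–595.

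Chakrabarty, D. and Liao, H. (2024) "Learning partitions using rank queries". arXiv:2409.13092.

Choi, S.-S. and Kim, J. H. (2010) "Optimal query complexity bounds for finding graphs". *Artificial Intelligence* 174, 551–569.

Erdős, P. (1945) "On a lemma of Littlewood and Offord". *Bulletin of the American Mathematical Society* 51, 898–902.

Erdős, P. and Rényi, A. (1963) "On two problems of information theory". *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 8, 229–243.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026) "On the number of conditional independence tests in constraint-based causal discovery". arXiv:2603.21844.

Grebinski, V. and Kucherov, G. (2000) "Optimal reconstruction of graphs under the additive model". *Algorithmica* 28, 104–124.

Kummerfeld, E. and Ramsey, J. (2016) "Causal clustering for 1-factor measurement models". *Proceedings of KDD 2016*.

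Razborov, A. (2008) "On the minimal density of triangles in graphs". *Combinatorics, Probability and Computing* 17, 603–618.

Silva, R. (n.d.) "The new Washdown algorithm". First draft, Center for Automated Learning and Discovery, Carnegie Mellon University.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006) "Learning the structure of linear latent variable models". *Journal of Machine Learning Research* 7, 191–246.
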